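\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Total Positivity of Infinite Pascal Arrays\\ with Arbitrary Boundary Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines all totally positive infinite arrays that satisfy Pascal's rule, with no assumption on the first row or the first column. The corner entry, which does not occur in the rule, is left out. Apart from the arrays of rank at most one, the solutions form three families with explicit generating functions. These functions combine the products of Edrei--Thoma and of Schoenberg with a positive measure. Several examples illustrate the result.
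\end{abstract}

\section{Introduction}

Recognizing the totally positive members of a structured class of matrices is an old problem. A matrix is \emph{totally positive} (TP) when none of its minors is negative (see \cite{A,P}). The problem has numerical interest, because an accurate bidiagonal decomposition of a nonsingular TP matrix yields its eigenvalues, singular values and inverse with high relative accuracy \cite{K}. Complete solutions are rare. Two classical ones are the Edrei--Thoma theorem for infinite triangular Toeplitz matrices \cite{ASW,E,T} and Schoenberg's theorem for convolution kernels \cite{S}.

The symmetric Pascal matrix $\big(\binom{i+j}{i}\big)_{i,j\ge0}$ is generated from a border of ones by the rule
\begin{equation}\label{pascal}
k_{ij}=k_{i-1,j}+k_{i,j-1},\qquad i,j\ge1.
\end{equation}
Delgado, Orera and Pe\~na \cite{DOP} found the bidiagonal decomposition of the lattice path matrices, which satisfy a weighted form of \eqref{pascal} and have geometric progressions as first row and column. They deduced conditions for total positivity, and they also characterized the TP members of a family of triangular Pascal matrices. Related matrices were shown to be TP by Brenti \cite{Br} and by Cui and Zhu \cite{CZ}. If just one border is geometric we get a Riordan array, for which sufficient conditions are known \cite{CLW,MMW}. A related deformation of the Toeplitz problem was posed in \cite{Y}. Determinants of solutions of \eqref{pascal} with two arbitrary borders were studied in \cite{Ba}. To our knowledge, it was not known which pairs of borders give a TP array.

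Here we answer this question. The entry $k_{00}$ does not occur in \eqref{pascal}, so we omit it together with the minors that contain it. The two borders are combined in the function
\[
\Phi(x)=\sum_{i\ge1}k_{i0}\,x^{i-1}+\sum_{j\ge1}k_{0j}\,(1-x)^{j-1}.
\]
Theorem \ref{main} shows that a nonzero TP array has rank one or belongs to one of three families, and that all members of these families are TP. In the first family, the borders are the moments of the two halves of a measure whose Laplace transform is
\[
\Phi(x)=\exp\Big(a_0+a_1x+a_2x^2+\int\frac{(x-x_0)^2}{(s-x_0)^2\,|s-x|}\,d\omega(s)\Big),\qquad a_2\ge0,
\]
near some $x_0\in(0,1)$. Inside $(0,1)$, the positive measure $\omega$ has an integer density that vanishes near $x_0$ and is monotone on each side of it. Outside $(0,1)$ it is subject only to a growth condition. In the other two families, which are transposes of each other, $\Phi$ may have additional real zeros, and these must lie beyond the support of $\omega$. In particular, the TP arrays are not described by countably many zeros and poles, as they are in the two classical theorems.

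The proof uses Neville elimination with pivot rows that tend to infinity. The main difficulty is to show that suitable limits of this process preserve Pascal's rule. The Edrei--Thoma and Schoenberg theorems are then applied to what remains, so we do not reprove them. The removal of a pole by elimination goes back to \cite{ASW}, the use of infinitesimal TP factors to \cite{L}, and the extraction of factors from infinite TP matrices is in the spirit of \cite{LP}. Up to normalization and exponential tilting, the measures of the first family are two-sided versions of Bondesson's infinitely divisible laws \cite{Bo}. A similar exponential representation, with different constraints, describes the bell-shaped functions \cite{KS}.

Section 2 contains the definitions and auxiliary results. In Section 3 we factorize TP Pascal arrays by means of Neville elimination. The classification is stated and proved in Section 4. Section 5 gives a finite criterion for rational borders and some examples, and Section 6 presents the conclusions.

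\section{Auxiliary results and basic definitions}

Rows and columns are numbered from $0$. Limits of matrices are entrywise, and limits of formal series are coefficientwise. We use the following standard facts (see \cite{A,P}).

\begin{itemize}
\item[(P1)] A convergent product of TP matrices is TP. So is the Schur complement of a nonsingular leading block of a TP matrix.
\item[(P2)] (Whitney \cite{W}) Let a TP matrix have last row $(a_k)$, with $a_k>0$ for $k\ge1$. Subtracting from each column $k$ the column $k+1$ multiplied by $a_k/a_{k+1}$ gives a TP matrix. This is a step of \emph{Neville elimination}.
\item[(P3)] (Cryer \cite{C}) If a TP matrix is the product of a lower triangular matrix with positive diagonal and a unit upper triangular matrix, then both factors are TP.
\item[(P4)] A TP unit lower triangular matrix satisfies $L_{lk}\le L_{k+1,k}L_{k+2,k+1}\cdots L_{l,l-1}$ for $l>k$.
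\end{itemize}

For $\delta\in\R$ and a formal series $f(t)=1+f_1t+\cdots$, let $L_\delta(f)$ be the unit lower triangular matrix whose column $k$ has generating function $f(t)\,(t/(1-\delta t))^k$. These matrices form a group, with
\begin{equation}\label{group}
L_\delta(f)L_{\delta'}(h)=L_{\delta+\delta'}\big(f(t)\,h(t/(1-\delta t))\big),
\end{equation}
and the entries of $L=L_\delta(f)$ satisfy
\begin{equation}\label{Lrec}
L_{l+1,k+1}=L_{lk}+\delta L_{l,k+1}.
\end{equation}
We call $\delta+f_1$ the \emph{size} of $L$. It is additive under products. The subdiagonal entries of $L$ are $f_1+k\delta$. Hence, if $L$ is TP, then $\delta,f_1\ge0$, and by (P4) the size vanishes only for the identity.

\begin{thm}[Edrei--Thoma \cite{ASW,E,T}]\label{ET}
The Toeplitz matrix $L_0(f)$ is TP if and only if $f(t)=e^{at}\prod_l(1+\beta_lt)/(1-\alpha_lt)$, with $a,\alpha_l,\beta_l\ge0$ and $\sum(\alpha_l+\beta_l)<\infty$.
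\end{thm}

\begin{thm}[Schoenberg \cite{S}]\label{Sch}
Let $\Lambda$ be a probability density on $\R$ such that $(\Lambda(s_p-t_q))_{p,q}$ is TP for all increasing sequences $(s_p)$, $(t_q)$. Then, for $x$ near $0$,
\[
\int e^{xs}\Lambda(s)\,ds=e^{a_1x+a_2x^2}\prod_l\frac{e^{-\delta_lx}}{1-\delta_lx},\qquad a_2\ge0,\quad a_1,\delta_l\in\R,\quad \sum\delta_l^2<\infty.
\]
\end{thm}

It is convenient to allow a scale factor in \eqref{pascal}.

\begin{defn}
Let $c<b$. An \emph{array of type $(c,b)$} is a real family $K=(k_{ij})$, with $i,j\ge0$ and $(i,j)\ne(0,0)$, such that
\begin{equation}\label{rule}
(b-c)\,k_{ij}=k_{i-1,j}+k_{i,j-1},\qquad i,j\ge1.
\end{equation}
A \emph{Pascal array} is an array of type $(0,1)$. An array is TP if all its minors that avoid the position $(0,0)$ are nonnegative. Its \emph{symbol} is $\Phi=F+G$, where
\[
F(x)=\sum_{i\ge1}k_{i0}(x-c)^{i-1},\qquad G(x)=\sum_{j\ge1}k_{0j}(b-x)^{j-1}.
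\]
We denote by $J=(x_-,x_+)$ the interior of the set of points of $(c,b)$ where both series converge. The array is \emph{regular} if $K\ne0$ and $J\ne\emptyset$.
\end{defn}

Multiplying $k_{ij}$ by $(b-c)^{i+j-1}$ reduces any type to $(0,1)$. Transposition corresponds to $x\mapsto b+c-x$. For a nonnegative array, we regard $F$, $G$ and $\Phi$ as functions from $(c,b)$ to $[0,\infty]$. If $\Phi(x)<\infty$, then
\begin{equation}\label{growth}
k_{ij}\le C\,(x-c)^{-i}(b-x)^{-j}
\end{equation}
for some $C$, because the right side satisfies \eqref{rule} and dominates both borders. By \eqref{rule}, deleting column $0$ (and omitting the new corner) acts as follows:
\begin{equation}\label{shift}
F\mapsto\frac{F+k_{01}}{b-x},\qquad G\mapsto\frac{G-k_{01}}{b-x},\qquad \Phi\mapsto\frac{\Phi}{b-x}.
\end{equation}

\begin{lem}\label{regular}
A nonzero TP array is either regular or of the form $C(x_0-c)^{-i}(b-x_0)^{-j}$ with $C>0$ and $c<x_0<b$. If it is regular and $F\ne0$, then $\lim_{i\to\infty}k_{ij}/k_{i,j+1}=b-x_+$ for all $j\ge0$.
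\end{lem}

\begin{proof}
Take type $(0,1)$. For $i,j\ge1$ with $k_{ij}>0$, put $x_{ij}=k_{i-1,j}/k_{ij}=1-k_{i,j-1}/k_{ij}$. The minors of order two show that $x_{ij}$ is nondecreasing in $i$ and nonincreasing in $j$. Let $R_F$ and $R_G$ be the radii of convergence of the two series. If $F\ne0$, then by \eqref{shift} the series of each column $j\ge1$ has radius $\min(1,R_F)$. This number therefore equals $\lim_ix_{ij}$ and is positive, which gives the last assertion. Similarly, $\min(1,R_G)=1-\lim_jx_{ij}>0$ if $G\ne0$. In particular, $K$ is regular if $F=0$ or $G=0$.

Otherwise $k_{11}>0$, since $k_{11}k_{ij}\ge k_{1j}k_{i1}$. Then every $x_{ij}$ lies between $\lim_jx_{1j}$ and $\lim_ix_{i1}$. If these limits differ, they are the endpoints of $J$. If they coincide, $x_{ij}$ is a constant $x_0\in(0,1)$.
\end{proof}

Multiplying an array on the right by a lower triangular matrix, or on the left by an upper triangular one, never involves the missing corner.

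\begin{lem}\label{product}
Let $c<b$ and $\delta\ge0$, let $K'\ne0$ be a nonnegative array of type $(c,b+\delta)$ with symbol $\Phi'$, and let $f$ have nonnegative coefficients. Put $\varphi(x)=f(1/(b+\delta-x))$. If $K=K'L_\delta(f)$ has finite entries, then it is an array of type $(c,b)$ with symbol $\Phi'\varphi$. The entries are finite if $\Phi'\varphi$ is finite at some point of $(c,b)$.
\end{lem}

\begin{proof}
The rule for $K$ follows from \eqref{Lrec}, and the last assertion from \eqref{growth}. We have $L_\delta(f)=L_0(f)L_\delta(1)$. The first factor forms a nonnegative combination of column shifts, so it multiplies the symbol by $\varphi$, by \eqref{shift}. The second factor fixes column $0$ and re-expands $G$ in powers of $b-x$. It changes neither of the functions $F$ and $G$.
\end{proof}

We say that a TP matrix $L=L_\delta(f)$ is a \emph{right factor} of an array $K$ of type $(c,b)$ if $K=K'L$ for a TP array $K'$ of type $(c,b+\delta)$, the \emph{cofactor}. Then $K'\le K$. If $K$ is regular, so is $K'$, and its interval contains $J$ because $\varphi\ge1$. Left factors are defined by transposition; they decrease $c$.

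\begin{defn}
A matrix $L_\delta(f)$ with $\delta\ge0$ is \emph{canonical} if
\[
f(t)=\exp\int\frac{t\,d\omega(s)}{1-(b+\delta-s)t},\qquad\text{that is,}\qquad \varphi(x)=\exp\int\frac{d\omega(s)}{s-x},
\]
where the finite measure $\omega$ is the sum of a positive measure on $[b,b+\delta]$ and of the Lebesgue measures of at most countably many intervals $[b-\lambda_l,b]$.
\end{defn}

This notion does not depend on $b$, and $f_1=\omega(\R)$. The \emph{pole factors} $L_0(1/(1-\lambda t))$, $\lambda>0$, are canonical. The measure of a canonical right factor of a regular array is supported in $[x_+,b+\delta]$, since the series for $\varphi$ converges on $J$.

\begin{lem}\label{canon}
Canonical matrices are TP and their products are canonical. Those of size at most $T$ form a compact set.
\end{lem}

\begin{proof}
By \eqref{group}, the measures of successive factors add, and the sum has the required form. The matrix $L_\delta(1)$ is the direct sum of $(1)$ and the TP matrix $\big(\binom ij\delta^{i-j}\big)$. By Theorem \ref{ET}, the products of matrices $L_\delta(1)$, $L_0(e^{at})$ with $a\ge0$, and pole factors are TP. They give all measures made of finitely many atoms and intervals, and the others are weak limits of these.

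For compactness, order the $\lambda_l$ decreasingly, so that $\lambda_l\le T/l$. Pass to a subsequence along which $\delta$, every $\lambda_l$ and $\omega$ converge. On $(-\infty,b)$ the limit measure has density $\#\{l:b-\lambda_l<s\}$, and the rest of it lies in $[b,b+\delta]$.
\end{proof}

The next lemma allows us to take limits in a factorization, although the products involve infinite sums.

\begin{lem}\label{closure}
Let $K$ be a regular TP array of type $(c,b)$. Suppose that $K=K_nL_n$, either exactly or on finite leading sections whose dimensions tend to infinity, where $K_n\ge0$ and $L_n$ is TP and unit lower triangular. If $L_n\to L=L_\delta(f)$ and $f_1<b-x_-$, then a subsequence of $(K_n)$ converges to some $K'$ with $K=K'L$.
\end{lem}

\begin{proof}
Since $K_n\le K$, we may assume that $K_n\to K'$. By Fatou's lemma, $D=K-K'L\ge0$. Fix $\lambda$ with $f_1<\lambda<b-x_-$.

For each $k$ there is an $l$ with $L_{lk}<\lambda L_{l,k+1}$. Indeed, otherwise column $k+1$ would grow at least like $(\delta+\lambda)^l$, by \eqref{Lrec}. But total positivity gives $L_{l0}\le f_1L_{l1}$ for $l\ge1$, so that $L_{l+1,1}\le(\delta+f_1)L_{l1}$. Hence the generating functions of column $1$ and of all later columns have radius at least $1/(\delta+f_1)$.

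The inequality just found also holds for $L_n$ when $n$ is large. Since $L_n$ is TP, we get $(L_n)_{pk}\le\lambda(L_n)_{p,k+1}$ for all $p\ge l$. Thus, for $N\ge l$,
\[
k_{ik}-\sum_{p<N}(K_n)_{ip}(L_n)_{pk}\le\lambda\Big(k_{i,k+1}-\sum_{p<N}(K_n)_{ip}(L_n)_{p,k+1}\Big).
\]
Letting $n\to\infty$ and then $N\to\infty$ gives $D_{ik}\le\lambda D_{i,k+1}$. So $D_{ik}\le\lambda^pk_{i,k+p}$ for all $p$, and this tends to $0$ by \eqref{growth}.
\end{proof}

\section{Neville elimination and factorization of Pascal arrays}

\subsection{Identities for the elimination}

In this subsection $K$ is a regular TP Pascal array with $F\ne0$ and $x_+=1$. Let $\tau_j(m,r)$ be its minor with rows $m,\dots,m+r-1$ and columns $j,\dots,j+r-1$. We set $\tau_j(m,0)=1$ and $\tau_j(m,-1)=0$.

\begin{lem}
There is an $m_0\ge2$ such that $\tau_j(m,r)>0$ for all $m\ge m_0-1$, $j\ge1$ and $r\ge0$.
\end{lem}

\begin{proof}
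Let $m,j\ge1$ and let $r$ be minimal with $\tau_j(m,r)=0$. In the submatrix with rows $\ge m$ and columns $\ge j$, the Schur complement of the leading block of order $r-1$ is TP and its first entry is zero. So its first column or its first row vanishes. The first possibility makes $r$ columns dependent on the rows $\ge m$. This cannot happen, because $k_{il}/k_{i,l+1}\to0$ as $i\to\infty$, by Lemma \ref{regular}.

So some combination $\sum_ip_i\cdot(\text{row }i)$ has finite support, where $p(u)=\sum p_iu^i$ has degree at least $m$. By the transpose of \eqref{shift}, $x^{-i}\Phi$ is the series of row $i$ plus a function analytic in $|x|<1$. Hence $p(1/x)\Phi(x)$ extends analytically to $|x|<1$, and $\Phi$ extends meromorphically with a zero of order at least $m$ at the origin. As $\Phi\not\equiv0$, this bounds $m$.
\end{proof}

From now on $m\ge m_0$ and $r\ge0$, and an omitted argument is $(m,r)$. We have
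\begin{align}
\tau_j\,\tau_{j+1}(m+1,r)&=\tau_j(m+1,r)\,\tau_{j+1}+\tau_j(m,r+1)\,\tau_{j+1}(m+1,r-1),\label{I1}\\
\tau_j\,\tau_j(m+1,r+1)&=\tau_j(m+1,r)\,\tau_j(m,r+1)+\tau_{j+1}\,\tau_{j-1}(m+1,r+1),\label{I2}\\
\tau_j\,\tau_{j+1}&=\tau_{j+1}(m-1,r)\,\tau_j(m+1,r)+\tau_{j+1}(m,r-1)\,\tau_j(m,r+1),\label{I3}
\end{align}
with $j\ge1$ in \eqref{I2}. Here \eqref{I1} is the Desnanot--Jacobi identity. For the other two, let $\mathbf 1$ be a row of ones. By column differences and \eqref{pascal}, the determinant with rows $\mathbf 1,m,\dots,m+r-1$ and columns $j,\dots,j+r$ equals $\tau_{j+1}(m-1,r)$. So \eqref{I2} is the Desnanot--Jacobi identity for the rows $\mathbf 1,m+1,\dots,m+r+1$ and the columns $j-1,\dots,j+r$. Likewise, \eqref{I3} is the three-term Pl\"ucker relation for the rows $\mathbf 1,m,\dots,m+r$ and the columns $j,\dots,j+r$, in which the rows $\mathbf 1$, $m$, $m+r$ and the last column are the ones deleted. For the Pascal matrix itself, these are condensation identities for boxed plane partitions (cf.\ \cite{Ku}). By \eqref{I1}, for $j\ge1$,
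\[
\kappa_j:=\frac{\tau_j\,\tau_{j+1}(m+1,r)}{\tau_j(m+1,r)\,\tau_{j+1}}\ge1.
\]

We identify a polynomial $\sum q_lv^l$ with the combination $\sum q_l\cdot(\text{column }l)$ of the columns of $K$. For $k\ge0$, let
\[
Q_k^{m,r}=v^k-B_k(m,r)\,v^{k+1}+\dots+(-1)^r\frac{\tau_k}{\tau_{k+1}}\,v^{k+r}
\]
be the unique combination of $v^k,\dots,v^{k+r}$ that begins with $v^k$ and vanishes in the rows $m,\dots,m+r-1$. Thus $B_k(m,0)=0$. Uniqueness and Cramer's rule give
\begin{equation}\label{neville}
Q_k^{m,r+1}=Q_k^{m+1,r}-\mu_k\,Q_{k+1}^{m+1,r}=Q_k^{m,r}-\frac{\mu_k}{\kappa_{k+1}}\,Q_{k+1}^{m,r},
\end{equation}
with the multipliers
\[
\mu_k=\frac{\tau_k(m,r+1)\,\tau_{k+2}(m+1,r)}{\tau_{k+1}(m,r+1)\,\tau_{k+1}(m+1,r)}\ge0.
\]
Therefore
\begin{equation}\label{Bmon}
B_k(m,r+1)=B_k(m+1,r)+\mu_k=B_k+\mu_k/\kappa_{k+1},
\end{equation}
and $B_k$ is nondecreasing in $r$ and nonincreasing in $m$. Let $K^{m,r}$ consist of the rows $i<m$ of the columns $Q_k^{m,r}$, $k\ge0$. The first equality in \eqref{neville} is a step of Neville elimination. By (P2), $K^{m,r}$ is TP and $0\le K^{m,r}\le K$ on these rows.

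Pascal's rule enters through the identity
\begin{equation}\label{inter}
(1-v^{-1})\,Q_{k+1}^{m,r}=-Q_k^{m+1,r}+\kappa_{k+1}\,Q_{k+1}^{m+1,r}.
\end{equation}
Indeed, by \eqref{pascal}, multiplication by $1-v^{-1}$ moves a column down by one row. So the left side vanishes in the rows $m+1,\dots,m+r$ and is a combination of the two polynomials on the right. The lowest and highest terms give the coefficients. Comparing the coefficients of $v^{k+1}$, we get
\begin{equation}\label{Bk}
B_{k+1}=B_k(m+1,r)+\kappa_{k+1}-1.
\end{equation}

\begin{lem}\label{limit}
Let $m_n\to\infty$, and suppose that for all fixed $p\ge0$ and $j\ge1$
\[
B_0(m_n+p,r_n)\to\beta<1-x_-,\qquad \kappa_j(m_n+p,r_n)\to1+\delta.
\]
Then $K$ has a right factor of size $\beta+\delta$ whose cofactor is a limit point of $(K^{m_n,r_n})$.
\end{lem}

\begin{proof}
Write $(m,r)=(m_n,r_n)$. By \eqref{Bk}, $B_k(m+p,r)\to\beta+k\delta$. Let $W_n$ be the matrix whose column $k$ contains the coefficients of $Q_k^{m,r}$. By \eqref{neville} it is a product of unit bidiagonal matrices with nonpositive subdiagonals. So $W_n^{-1}$ is TP, with subdiagonal entries $B_k$. By (P4), we may assume that each $Q_k^{m,r}$ converges to a series $Q_k$.

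If $r\ge1$, uniqueness gives $Q_k^{m+1,r}-Q_k^{m,r}=(B_k-B_k(m+1,r))\,Q_{k+1}^{m+1,r-1}$. The last polynomial has bounded coefficients and bounded column entries, for the same reasons as above. So changing $m$ to $m+1$ affects neither the limit of $Q_k^{m,r}$ nor the limit points of $K^{m,r}$. Now \eqref{inter} gives $Q_{k+1}=Q_k\,v/(1+\delta v)$. Hence $W_n\to L_{-\delta}(Q_0)$, and $W_n^{-1}\to L_\delta(f)$ with $f_1=\beta$. Read in row $i\ge1$, the same identity shows that each limit point $K'$ of $(K^{m,r})$ satisfies $k'_{i-1,k+1}+k'_{ik}=(1+\delta)k'_{i,k+1}$. So $K'$ is a TP array of type $(0,1+\delta)$.

Finally, carry out the $r$ elimination steps on the columns $0,\dots,r+n$, modifying in the $s$th step only the columns up to $r+n-s$. This writes the section of $K$ with these columns and rows $i<m$ as $K_nL_n$, with $K_n\ge0$ and $L_n$ TP. The first $n$ columns of $K_n$ are those of $K^{m,r}$, and the first $n$ rows of $L_n$ are those of $W_n^{-1}$. Lemma \ref{closure} gives $K=K'L_\delta(f)$.
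\end{proof}

We must therefore make all the $\kappa_j$ converge to the same number. For this purpose put $\Psi_j=\tau_j(m+1,r+1)/\tau_{j+1}$ for $j\ge0$ (also when $m=m_0-1$), and for $j\ge1$
\[
g_j=\frac{\tau_{j+1}\,\tau_{j-1}(m+1,r+1)}{\tau_j(m+1,r)\,\tau_j(m,r+1)},\qquad
\eta_j=\frac{\tau_{j+1}(m,r-1)\,\tau_j(m,r+1)}{\tau_j\,\tau_{j+1}},\qquad \xi_j=1-\eta_j.
\]
Identities \eqref{I1}, \eqref{I2} and \eqref{I3} express $1-1/\kappa_j$, $1+g_j$ and $\xi_j$, respectively, as quotients of products of minors. In particular $0\le\eta_j<1$. Substituting these expressions, and using \eqref{I3} for $\tau_{j-1}(m+1,r+1)$ in the first equality below, we obtain
\begin{gather}
\Psi_{j-1}(m+1,r)+\Psi_{j-1}(m,r+1)=(1+g_j)\Psi_{j-1}=g_j\Psi_j,\label{F1}\\
\xi_j=\frac{\Psi_j}{(1+g_j)\,\Psi_j(m-1,r)},\qquad \eta_j=\frac{\Psi_j}{(1+g_j)\,\Psi_j(m,r-1)},\label{F2}\\
1-\frac1{\kappa_j}=\frac{\eta_j}{1+g_{j+1}(m,r-1)}.\label{F3}
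\end{gather}
The formulas containing $r-1$ are for $r\ge1$. For $r=0$ we have $\eta_j=0$ and $\kappa_j=1$.

\begin{lem}\label{flow}
For $j\ge1$ let $A_j(m,r)=\sum_{s<r}(\xi_jg_j)(m,s)$. Then:
\begin{itemize}
\item[i)] $A_j$ is nondecreasing in $r$ and nonincreasing in $m$, and $A_j(m,r+1)-A_j(m+1,r)=g_j$.
\item[ii)] $A_{j+1}=A_j+\eta_j$.
\item[iii)] $A_{j+1}=\xi_j\,A_{j+1}(m-1,r)+\eta_j\,A_{j+1}(m,r-1)$ for $m>m_0$, $r\ge1$.
\item[iv)] $\eta_j^2\le2\sum_{s\le r}\big(A_{j+1}(m-1,s)-A_{j+1}(m,s)\big)$ for $m>m_0$.
\item[v)] If $B_0\le1/2$, then $A_1\le2B_0$ and $A_j\le j$.
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{F1} and \eqref{F2},
\begin{equation}\label{edges}
\xi_jg_j=\Psi_{j-1}/\Psi_j(m-1,r),\qquad \eta_jg_j=\Psi_{j-1}/\Psi_j(m,r-1),
\end{equation}
and then \eqref{F1} becomes
\begin{equation}\label{conserv}
(\xi_jg_j)(m+1,r)+(\eta_jg_j)(m,r+1)=g_j.
\end{equation}
Induction on $r$ gives $A_j-A_j(m+1,r)=\eta_jg_j$, and i) follows. By \eqref{F1}, \eqref{F2} and \eqref{conserv},
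\[
1+g_{j+1}=\frac{\Psi_j(m+1,r)+\Psi_j(m,r+1)}{\Psi_j}=\xi_j(m+1,r)+\eta_j(m,r+1)+g_j.
\]
So $A_{j+1}-A_j-\eta_j$ depends only on $m+r$. It vanishes for $r=0$, which proves ii).

By \eqref{edges}, the differences $A_{j+1}(m-1,r)-A_{j+1}$ and $A_{j+1}-A_{j+1}(m,r-1)$ are $\Psi_j(m-1,r)$ and $\Psi_j(m,r-1)$ divided by $\Psi_{j+1}(m-1,r-1)$. Their ratio is $\eta_j/\xi_j$, which is iii). By i), ii) and iii),
\begin{align*}
\eta_j^2-\eta_j(m,r-1)^2&\le2\eta_j\big(\eta_j-\eta_j(m,r-1)\big)\le2\eta_j\big(A_{j+1}-A_{j+1}(m,r-1)\big)\\
&\le2\big(A_{j+1}(m-1,r)-A_{j+1}\big),
\end{align*}
and summation gives iv). Finally, the definitions and \eqref{Bmon} give
\[
\frac{g_1}{1+g_1}=\frac{\Psi_0}{\Psi_1}=\frac{B_0(m+1,r+1)-B_0(m+1,r)}{\kappa_1}.
\]
If $B_0\le1/2$, it follows that $A_1\le\sum_{s<r}g_1(m,s)\le2B_0(m+1,r)\le2B_0$. With ii), this proves v).
\end{proof}

\subsection{Factors that preserve Pascal's rule}

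The following result is the central step of the paper.

\begin{thm}\label{small}
Let $K$ be a regular TP array of type $(c,b)$ with $F\ne0$. If $x_+<b$, then the pole factor of size $b-x_+$ is a right factor of $K$. If $x_+=b$, then $K$ has right factors of arbitrarily small positive size.
\end{thm}

\begin{proof}
Take type $(0,1)$. Suppose first that $\lambda=1-x_+>0$. By Lemma \ref{regular}, the array $k'_{ij}=k_{ij}-\lambda k_{i,j+1}$ is the limit of the result of (P2) as the last row tends to infinity, so it is TP. By \eqref{growth}, $\lambda^lk_{i,j+l}\to0$, and therefore $K=K'L_0(1/(1-\lambda t))$.

Now let $x_+=1$. We distinguish two cases, according to the behaviour of $B_0$ for small $r/m$.

\medskip
\emph{Case 1: for some $\eps>0$, we have $B_0>\eps$ along a sequence with $m\to\infty$ and $r/m\to0$.} We may take $\eps$ as small as we wish, and less than $\min(1/2,1-x_-)$. Let $r(m)$ be the largest $r$ with $B_0(m,r)\le\eps$. It is finite and nondecreasing, and $\liminf r(m)/m=0$. On the set $r\le r(m)$, the function $E=B_0+\sum_j2^{-j}A_j$ is nonincreasing in $m$ and at most $3$, by Lemma \ref{flow}. Put
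\[
D(m)=\sum_{s=1}^{r(m)}\big(E(m,s)-E(m+1,s)\big)\ge0.
\]
For each $s$ the sum over $m$ telescopes, so $\sum_{m\le M}D(m)\le3r(M)$. Hence there are $m_n\to\infty$ with $D(m_n+p)\to0$ for every $p\ge0$.

Let $r_n=r(m_n)$. Along a subsequence, $B_0(m_n+p,r_n)$ tends to a limit $\beta\le\eps$ independent of $p$. By Lemma \ref{flow} iv) and \eqref{F3}, $\kappa_j(m_n+p,r_n)\to1$ for all $j,p\ge1$. Lemma \ref{limit}, applied to $(m_n+1,r_n)$, gives a right factor of size $\beta$.

Suppose that $\beta=0$. Then this factor is the identity, so $K^{m_n+1,r_n}\to K$ along a subsequence. By \eqref{Bmon} and the choice of $r_n$, we have $\mu_0(m_n,r_n)>\eps-o(1)$. Since the next elimination step produces nonnegative entries, we get $k_{i0}\ge\eps k_{i1}$ for all $i\ge1$. This contradicts Lemma \ref{regular}. Thus $0<\beta\le\eps$.

\medskip
\emph{Case 2: for every $\eps>0$ there is a $\theta>0$ such that $B_0\le\eps$ whenever $r\le\theta m$ and $m$ is large.} Let $\lambda=A_2(m_0,1)>0$. Take any $\eps<\min(\lambda/8,1/2,1-x_-)$ and a corresponding $\theta\le(\lambda/8)^2$. If $M$ is large and $r\le\theta M$, Lemma \ref{flow} iv) and v) give $\sum_{M<m\le2M}\eta_1(m,r)^2\le4r$. So $\eta_1(m,r)\le2\sqrt\theta$ for one of these $m$, and $A_2(2M,r)\le2\eps+2\sqrt\theta$. Consequently, there is a sector $S=\{(m,r):m\ge m_1,\ r\le\theta_0(m+r)\}$, with $0<\theta_0<1$ and $m_1>m_0$, on which
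\[
B_0\le\eps,\qquad A_2\le\lambda/2,\qquad A_j\le j\quad(j\ge1).
\]
Let $z_n(\theta)=(n-\lfloor\theta n\rfloor,\lfloor\theta n\rfloor)$. We claim that, for all $j\ge1$ and $0<\theta<\theta_0$,
\begin{equation}\label{rate}
\frac1n\log\Psi_j(z_n(\theta))\to H(\theta):=\theta\log\theta+(1-\theta)\log(1-\theta).
\end{equation}

Consider the random walk that moves from $(m,r)$ to $(m-1,r)$ with probability $\xi_j$ and to $(m,r-1)$ with probability $\eta_j$, and stops when $m=m_0$. By \eqref{F2}, the probability that it follows a given path $\pi$ from $z$ to $z'$ is
\begin{equation}\label{path}
\frac{\Psi_j(z)}{\Psi_j(z')}\prod_{w\in\pi,\ w\ne z'}\frac1{1+g_j(w)}.
\end{equation}
Start at $z=z_n(\theta)$, with $n$ large, and first take $j=1$. By Lemma \ref{flow} iii), $A_2$ is a martingale. Since $A_2(z)\le\lambda/2$ and $A_2(m_0,s)\ge\lambda$ for $s\ge1$, the walk ends at $(m_0,0)$ with probability at least $1/2$. There are at most $\binom n{\lfloor\theta n\rfloor}=e^{-nH(\theta)+o(n)}$ paths to this point, so \eqref{path} gives $\Psi_1(z)\ge e^{nH(\theta)-o(n)}$. By \eqref{F1}, $\Psi_j\ge\Psi_1$, and the lower bound in \eqref{rate} holds for all $j$.

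For the upper bound, fix $j$, let $z'=(\lceil n^{2/3}\rceil,0)$, and choose uniformly one of the $e^{-nH(\theta)+o(n)}$ paths from $z$ to $z'$. By Hoeffding's inequality for sampling without replacement, with probability tending to $1$ it stays within $n^{3/5}$ of the segment $zz'$. It then lies in $S'=\{(m,r):(m,r+1)\in S\}$. By Lemma \ref{flow} i), the sum of $g_j$ over the points of $S'$ on any line $m+r=l$ is at most $j$. The position of the path on this line is hypergeometric. By Stirling's formula, its largest probability tends to $0$, uniformly for $l/n$ in compact subsets of $(0,1)$. So the expected sum of $g_j$ over $\pi\cap S'$ is $o(n)$. By Markov's inequality, the product in \eqref{path} is $e^{-o(n)}$ for at least half of the paths. The probabilities \eqref{path} add up to at most $1$, and $\Psi_j(z')\le e^{o(n)}$ by \eqref{growth}. This proves \eqref{rate}.

The functions $\theta\mapsto A_j(z_n(\theta))$ and $\theta\mapsto B_0(z_n(\theta))$ are monotone and bounded on $(0,\theta_0)$. By Helly's theorem they all converge pointwise along a subsequence. Let $\theta$ be a common continuity point of the limits; it can be taken arbitrarily small. By monotonicity in $m$ and $r$, bounded shifts of $z_n(\theta)$ do not change the limits. By Lemma \ref{flow} i) and ii), at the shifted points $g_j\to0$ and $\eta_j$ tends to some $\bar\eta_j$. Moreover, $\eta_j$ is uniformly close to $\bar\eta_j$ between $z_n(\theta)$ and $z_n(\theta')$, also after bounded shifts, if $\theta'$ is close to $\theta$ and $n$ is large. Now \eqref{F2} gives
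\[
\log\Psi_j(m-1,r)-\log\Psi_j(m,r-1)=\log\frac{\eta_j}{1-\eta_j}.
\]
Sum this from $z_n(\theta)$ to $z_n(\theta')$, use \eqref{rate}, and let $\theta'\to\theta$. As $H'(\theta)=\log(\theta/(1-\theta))$, we obtain $\bar\eta_j=\theta$ for every $j$. By \eqref{F3}, $\kappa_j\to1/(1-\theta)$ for every $j$. Lemma \ref{limit} gives a right factor whose size lies between $\theta/(1-\theta)$ and $\eps+\theta/(1-\theta)$.
\end{proof}

We now combine many small factors into a canonical one.

\begin{thm}\label{reduce}
A regular TP array either has a canonical right factor whose cofactor has $F=0$, or has canonical right factors $L_\delta(f)$ with arbitrarily large $\delta$.
\end{thm}

\begin{proof}
Let $K$ have type $(c,b)$ and fix $x_0\in J$. We first find a canonical right factor such that its cofactor has $F=0$ or its size is at least $(x_+-x_0)/2$.

Let $\mathcal G_\eps$ be the closure of the semigroup generated by the pole factors and the TP matrices $L_\delta(f)$ of size at most $\eps$. By (P4) and Lemma \ref{closure}, the right factors of $K$ in $\mathcal G_\eps$ with size at most $b-x_0$ form a compact set. Choose one of maximal size $\sigma$. If its cofactor has $F\ne0$, Theorem \ref{small} provides a right factor of the cofactor in $\mathcal G_\eps$, with positive size at most $\eps+(b+\sigma-x_+)$. By maximality, $2\sigma+\eps+b-x_+>b-x_0$. So $\sigma>(x_+-x_0-\eps)/2$.

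Let $\eps\to0$ along a subsequence. By Lemma \ref{closure}, we only need to show that the limit factor is canonical. If $L_\delta(f)$ is TP of size at most $\eps\le1$, then (P4) gives $0\le f_l\le(l-1)!\,\eps^{l-1}f_1$. So each coefficient of $\log f-f_1t$ is $O(\eps f_1)$. In a product of generators with bounded total size, replace each such $L_\delta(f)$ by the canonical matrix $L_\delta(e^{f_1t})$. By \eqref{group}, each coefficient of the logarithm of the series of the product changes by $O(\eps)$. Lemma \ref{canon} shows that the limit is canonical.

Repeat this step on the successive cofactors, whose intervals contain $J$. If a cofactor with $F=0$ never appears, we obtain canonical right factors of $K$ with sizes tending to infinity. Let $\omega_n$ be their measures, and let the cofactors have type $(c,b_n)$, so that $\Phi=\varphi_n\cdot(F_n+G_n)$ on $J$. We must show that $b_n\to\infty$.

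Suppose that $b_n$ is bounded. Then $\omega_n(\R)\to\infty$, so $\varphi_n(x)/\varphi_n(x')\to0$ for $x<x'$ in $J$. Since $F_n(x)\le F_n(x')\le\Phi(x')/\varphi_n(x')$, we get $\varphi_nG_n\to\Phi$ locally uniformly on $J$. Put $t=1/(b_n-x)$. The function $G_n$ is a series in $1/t$ with nonnegative coefficients, and $\log\varphi_n-\omega_n(\R)\,t$ is such a series in $t$. So $\log(\varphi_nG_n)-\omega_n(\R)\,t$ is a convex function of $\log t$. As $t$ is strictly convex in $\log t$, the second difference of $\log(\varphi_nG_n)$ in this variable, over a fixed compact subinterval of $J$, tends to infinity. This contradicts the convergence.
\end{proof}

\section{Classification of totally positive Pascal arrays}

We call an array of type $(c,b)$ a \emph{moment array} if there are positive measures $\nu_+$ on $[0,\infty)$ and $\nu_-$ on $(-\infty,0]$ such that $F=\int e^{xs}d\nu_+$ and $G=\int e^{xs}d\nu_-$ are finite on an open subinterval of $(c,b)$. Its borders are
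\[
k_{i0}=\int\frac{s^{i-1}e^{cs}}{(i-1)!}\,d\nu_+(s),\qquad k_{0j}=\int\frac{(-s)^{j-1}e^{bs}}{(j-1)!}\,d\nu_-(s).
\]
The symbol determines $\nu=\nu_++\nu_-$. So it determines the array, except that an atom of $\nu$ at $0$ can be shared in any way between $k_{10}$ and $k_{01}$. For $i,j\ge1$,
\begin{equation}\label{entries}
k_{ij}=\int d\nu(s)\int_{\max(s,0)}^\infty\frac{y^{i-1}e^{cy}}{(i-1)!}\,\frac{(y-s)^{j-1}e^{-b(y-s)}}{(j-1)!}\,dy,
\end{equation}
since integration by parts shows that these numbers satisfy \eqref{rule}.

\begin{defn}
Let $I\subset(0,1)$ be a nonempty open interval. A locally finite positive measure $\omega$ on $\R$ is \emph{admissible} for $I$ if its restriction to $(0,1)$ has an integer-valued density that is nonincreasing to the left of $I$, zero on $I$, and nondecreasing to the right of $I$.
\end{defn}

The following theorem is our main result.

\begin{thm}\label{main}
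A nonzero Pascal array is TP if and only if it is of one of the following kinds. In ii) and iii), $\omega$ is admissible for some $I$, $x_0\in I$, $a_0\in\R$, and the formulas hold for $x\in I$.
\begin{itemize}
\item[i)] $k_{ij}=C\,x_0^{-i}(1-x_0)^{-j}$, with $C>0$ and $0<x_0<1$.
\item[ii)] A moment array with symbol
\begin{equation}\label{fam2}
\Phi(x)=\exp\Big(a_0+a_1x+a_2x^2+\int\frac{(x-x_0)^2}{(s-x_0)^2\,|s-x|}\,d\omega(s)\Big),
\end{equation}
where $a_1\in\R$, $a_2\ge0$ and $\int(1+|s|)^{-3}d\omega<\infty$.
\item[iii)] An array with symbol
\begin{equation}\label{fam3}
\Phi(x)=\prod_l\Big(1-\frac x{z_l}\Big)\exp\Big(a_0-a_1x+\int\Big(\frac1{|s-x|}-\frac1{|s-x_0|}\Big)d\omega(s)\Big),
\end{equation}
where $a_1\ge0$, $\int(1+|s|)^{-2}d\omega<\infty$, $\sum1/z_l<\infty$ and, for some $b\ge1$, the measure $\omega$ is supported in $(-\infty,b]$ and all $z_l\ge b$. Here $F$ is the sum of the terms with negative exponent in the Laurent expansion of $\Phi$ in powers of $b-x$ that is valid on $I$, and $G$ is the sum of the other terms.
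\item[iv)] The transpose of an array of kind iii).
\end{itemize}
Every choice of the parameters in ii) and iii) occurs.
\end{thm}

\begin{proof}
We use two elementary formulas, valid for $p\notin I$ and $x\in I$. If $\ell_p$ is the half-line that starts at $p$ and does not meet $I$, then
\begin{equation}\label{pole}
\frac{p-x_0}{p-x}=\exp\int_{\ell_p}\Big(\frac1{|s-x|}-\frac1{|s-x_0|}\Big)ds
=e^{\frac{x-x_0}{p-x_0}}\exp\int_{\ell_p}\frac{(x-x_0)^2\,ds}{(s-x_0)^2|s-x|}.
\end{equation}
Adding the Lebesgue measure of $\ell_p$ to an admissible measure keeps it admissible. Also, a canonical factor, right or left, multiplies the symbol by $\exp\int|s-x|^{-1}d\omega(s)$ on $J$, where $\omega$ is admissible for $J\cap(0,1)$ when the type $(c,b)$ has $c\le0$ and $b\ge1$.

\medskip
\emph{Necessity.} By Lemma \ref{regular}, we may assume that $K$ is regular. Take $I=J$ and $x_0\in J$.

\emph{(a) Suppose that $K=K'L$, where $L$ is canonical and the cofactor $K'$, of type $(0,b)$, has $F=0$.} The cofactors of left factors of $K'$ also have $F=0$, so they have $G\ne0$. By the transpose of Theorem \ref{reduce}, we can extract successive canonical left factors, leaving cofactors $K_n$ of type $(c_n,b)$ with $c_n\to-\infty$. Their accumulated measures $\omega_n$ increase.

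Put $y=b-x$, and write the symbols of $K'$ and $K_n$ as $Cy^Nh(y)$ and $C_ny^Nh_n(y)$, with $h(0)=h_n(0)=1$. Then
\[
h(y)=h_n(y)\exp\int\Big(\frac1{b-s-y}-\frac1{b-s}\Big)d\omega_n(s),
\]
and all three series have nonnegative coefficients. The linear terms give $\int(b-s)^{-2}d\omega_n\le h'(0)$. So $\omega_n$ increases to a measure with the same bound, $h_n$ converges to a series $h_\infty$, and the identity holds in the limit.

Let $\delta=1/(b-c_n)$. By the transpose of \eqref{shift}, row $i$ of $K_n$, without its $N+1$ initial zero columns, has a generating function proportional to
\[
\frac{h_n(y)}{(1-\delta y)^i}=\sum_{k\le i}\binom ik\delta^k\,h_n(y)\Big(\frac y{1-\delta y}\Big)^k.
\]
By (P3), $L_\delta(h_n)$ is TP. Hence so is its limit $L_0(h_\infty)$, and $h_\infty$ has the form in Theorem \ref{ET}. Its zeros are at $x=b+1/\beta_l$, and $y^N$ contributes $N$ zeros at $b$. Its poles lie to the left of $J$, and by \eqref{pole} they can be included in $\omega$; they add $\sum\alpha_l$ to $\int(b-s)^{-2}d\omega$. Including the measure of $L$, we obtain \eqref{fam3}.

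It remains to identify $F$. By \eqref{shift}, column $l$ of $K'$ has the series $\sum_{j\le l}k'_{0j}(b-x)^{j-1-l}$. Column $0$ of $K'L_{b-1}(f)$ is the combination of these columns with coefficients $f_l$. So $F$ consists of the negative powers of $b-x$ in $\Phi$, and $K$ is of kind iii). If $K^T$ satisfies the hypothesis of (a), then $K$ is of kind iv).

\emph{(b) Suppose that neither $K$ nor $K^T$ satisfies the hypothesis of (a).} Upper triangular left factors preserve the condition $F=0$, and right factors preserve $G=0$. So no cofactor obtained from $K$ by canonical factors satisfies that hypothesis, nor does its transpose. Applying Theorem \ref{reduce} alternately on both sides, we obtain successive cofactors $K_n$ of type $(c_n,b_n)$, with $K_0=K$, $c_n\to-\infty$ and $b_n\to\infty$. On $J$,
\begin{equation}\label{split}
\Phi(x)=\Phi_n(x)\exp\int\frac{d\omega_n(s)}{|s-x|},
\end{equation}
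where the measures $\omega_n$ are admissible and increasing.

For $n'>n$, we have $K_n=L_\delta(1)^T\widetilde K$, where $\delta=c_n-c_{n'}$ and $\widetilde K$ is a nonnegative array of type $(c_{n'},b_n)$. By the proof of Lemma \ref{product}, $F_n$ is then a power series in $x-c_{n'}$ with nonnegative coefficients. So it extends to an absolutely monotone function on $(-\infty,x_+)$. By Bernstein's theorem \cite{Wi}, it is the Laplace transform of a positive measure on $[0,\infty)$. The same argument applies to $G_n$. Thus every $K_n$, including $K$, is a moment array, with a measure $\nu_n$.

Translate the variable $x$ so that $x_0=0$; now $c_n<0<b_n$. Let $X_n$ be a random variable with law $\nu_n/\Phi_n(0)$, and let $e_n$ be its mean. Differentiating the logarithm of \eqref{split} gives
\[
e_n+\int\frac{d\omega_n(s)}{s|s|}=(\log\Phi)'(0),\qquad \operatorname{Var}X_n+2\int\frac{d\omega_n(s)}{|s|^3}=(\log\Phi)''(0).
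\]
So $\omega_n$ increases to an admissible $\omega$ with $\int|s|^{-3}d\omega<\infty$. As $\omega_n$ is supported in $[c_n,b_n]$, dominated convergence shows that the negative part of $e_n$ is $o(b_n)$ and its positive part is $o(|c_n|)$. By \eqref{split}, the Laplace transforms of $X_n-e_n$ converge on $J$. Hence $X_n-e_n$ converges in law to a variable $X$, and
\begin{equation}\label{rest}
\Phi(x)=\mathrm E\,e^{xX}\cdot\exp\Big(a_0+a_1x+\int\frac{x^2}{s^2|s-x|}\,d\omega(s)\Big).
\end{equation}

We now show that Theorem \ref{Sch} applies to $X$ plus a Gaussian variable. Put $d_n=\max(-e_n,0)+\min(b_n,|c_n|)^{1/2}$. Then $d_n$ and $d_n+e_n$ tend to infinity, $d_n=o(b_n)$ and $d_n+e_n=o(|c_n|)$. Given $t\in\R$ and large $n$, let $j=\lceil b_n(d_n+t)\rceil$ and $Y=X_n+\Gamma_j/b_n$, where $\Gamma_j$ is an independent gamma variable of shape $j$ and rate $1$. When $Y>0$, let $N$ be a Poisson variable of mean $|c_n|Y$. By \eqref{entries},
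\[
|c_n|^{i-1}\,b_n^{\,j}\,(K_n)_{ij}/\Phi_n(0)=\mathrm P(Y>0,\ N=i-1),\qquad i\ge1.
\]
Let $\phi$ be the standard normal density, whose convolution kernel is TP. By (P1), the kernel
\[
\Lambda_n(s,t)=\mathrm E\big[\phi(s+d_n+e_n-N/|c_n|);\ Y>0\big]
\]
is TP. The variance of $\Gamma_j/b_n$ tends to $0$, so $Y-d_n-e_n$ converges in law to $X+t$. Hence $\mathrm P(Y>0)\to1$, and the conditional variance $Y/|c_n|$ of $N/|c_n|$ tends to $0$ in probability. It follows that $\Lambda_n(s,t)\to\Lambda(s-t)$, where $\Lambda(s)=\mathrm E\,\phi(s-X)$.

So $e^{x^2/2}\,\mathrm E\,e^{xX}$ has the form in Theorem \ref{Sch}. There $a_2\ge1/2$, because $|\mathrm E\,e^{\mathrm iyX}|\le1$ and $\prod(1+\delta_l^2y^2)=e^{o(y^2)}$. The poles $1/\delta_l$ lie outside $J$. By \eqref{pole} they can be included in $\omega$, and they add $\sum\delta_l^2/2$ to $\int|s|^{-3}d\omega$. Then \eqref{rest} becomes \eqref{fam2}.

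\medskip
\emph{Sufficiency.} Kind i) is clear. We begin with an array of any type $(c,b)$ such that $F=0$ and $G=Cy^Nh(y)$, where $y=b-x$, $C>0$ and $L_0(h)$ is TP. By \eqref{shift}, up to zero columns and positive diagonal scalings, it is the product of $L_0(h)^T$ on the right and the matrix with rows $(1-\delta y)^{-i}$ on the left, where $\delta=1/(b-c)$. The latter matrix is $\big(\binom ik\delta^k\big)L_\delta(1)^T$. So these \emph{basic arrays} are TP.

For iii), take the basic array of type $(-n,b)$ with $G=Ce^{-a_1x}\prod(1-x/z_l)$. Multiply it on the left by the canonical factor with measure $\omega|_{[-n,x_0]}$, choosing $C$ so that the symbol has a fixed value at $x_0$. The result is a TP array of type $(0,b)$ with $F=0$. As $n\to\infty$, the symbols converge locally uniformly in the complex disc $|b-x|<b-\inf I$, so the arrays converge to a TP array. Multiply this one on the right by the canonical factor with measure $\omega|_{[x_0,b]}$. By Lemma \ref{product} and the end of (a), we obtain the array in iii). This also proves iv).

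For ii), observe that the products in Lemma \ref{product} preserve the class of moment arrays, as long as the symbol remains finite on an interval. It suffices to check this for \eqref{shift}, where $k_{01}=G(b)$, and there it follows from
\[
\frac{e^{xs}}{b-x}=\int_s^\infty e^{xy}e^{b(s-y)}dy,\qquad \frac{e^{xs}-e^{bs}}{b-x}=\int_s^0e^{xy}e^{b(s-y)}dy.
\]
The moment array of a point mass at $a\ne0$ is a basic array or the transpose of one. Multiplying it by canonical factors on both sides, we get a TP moment array of type $(0,1)$ with symbol $Ce^{ax}\exp\int|s-x|^{-1}d\omega$, for any admissible $\omega$ of compact support.

Any function \eqref{fam2} is a pointwise limit of such symbols on $I$: use $\omega|_{[-n,n]}$ together with a mass $a_2n^3$ at $n$. By the continuity theorem, it is the Laplace transform of a positive measure $\nu$, and after multiplication by $e^{x_0s}$ the approximating measures converge weakly with uniform exponential tails. If $\nu(\{0\})=0$, the borders converge, so the moment array of $\nu$ is TP. If $\nu(\{0\})>0$, translate $\nu$ by small amounts that leave no atom at $0$; this only changes $a_1$. The limits from both sides show that the array is TP when the whole atom is given to $\nu_+$, and also when it is given to $\nu_-$. No minor that avoids the corner contains both $k_{10}$ and $k_{01}$. So each minor is an affine function of the share given to $\nu_+$, and all the intermediate arrays are TP.
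\end{proof}

\begin{rem}\label{corner}
If an entry $k_{00}$ is added to a TP array, each minor containing it is a nondecreasing affine function of $k_{00}$. So the infinite TP matrices that satisfy \eqref{pascal} are the zero array and the arrays of Theorem \ref{main}, completed by any real $k_{00}$ not smaller than a threshold in $[0,\infty]$. We do not evaluate this threshold.
\end{rem}

\begin{rem}\label{weights}
The lattice path matrices of \cite{DOP} satisfy $k_{ij}=\alpha k_{i,j-1}+\beta k_{i-1,j}+\gamma k_{i-1,j-1}$. Let $\alpha,\beta>0$ and allow arbitrary borders. If $\gamma=0$, then $k_{ij}/(\beta^i\alpha^j)$ satisfies \eqref{pascal}, so Theorem \ref{main} applies directly. If $\gamma>0$, multiplication on the left by the TP matrix $\big(\binom ij(\gamma/\alpha)^{i-j}\big)$ changes the parameters to $(\alpha,\beta+\gamma/\alpha,0)$. In this case the theorem gives a necessary form for the TP solutions, and we make no claim about sufficiency.
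\end{rem}

\section{Examples}

When both borders satisfy linear recurrences with constant coefficients, the classification reduces to counting zeros and poles. Multiplicities are always taken into account.

\begin{cor}\label{rational}
Let $K$ be a regular Pascal array such that $F$ and $G$ are rational functions vanishing at infinity, and let $x_0\in J$. Then $K$ is TP if and only if the following conditions hold:
\begin{itemize}
\item[i)] $\Phi(x_0)>0$, the poles of $F$ lie in $(x_0,\infty)$, and those of $G$ lie in $(-\infty,x_0)$.
\item[ii)] The zeros of $\Phi$ lie in $\R\setminus(0,1)$.
\item[iii)] Strictly between $x_0$ and any pole, $\Phi$ has at least as many poles as zeros.
\end{itemize}
\end{cor}

\begin{proof}
Let $N(s)$ be the number of poles minus the number of zeros of $\Phi$ between $x_0$ and $s\in\R$.

Suppose that $K$ is TP. Formulas \eqref{fam2} and \eqref{fam3} continue $\log\Phi$ analytically to the upper half-plane, so all zeros and poles are real. For a moment array, $F$ is analytic for $\operatorname{Re}x\le x_0$ and $G$ for $\operatorname{Re}x\ge x_0$. For kind iii), they are analytic for $|b-x|\ge b-x_0$ and $|b-x|\le b-x_0$, respectively. By Stieltjes inversion, $N$ is the density of $\omega$, except that in kind iii) we have $N(s)=-\#\{l:z_l<s\}$ for $s>b$. The three conditions follow, and kind iv) is symmetric.

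Conversely, assume the three conditions. If $N\ge0$, then $d\omega=N\,ds$ is admissible and $\Phi$ has the form \eqref{fam2}, by \eqref{pole}. By i), partial fractions express $F$ and $G$ as Laplace transforms of functions on $(0,\infty)$ and $(-\infty,0)$. So $K$ is the moment array of $\Phi$. Otherwise, by symmetry, let $N$ first become negative to the right of $x_0$ at a zero $b\ge1$. By iii) there is no pole beyond $b$, so $N(+\infty)<0$. Since $\Phi$ vanishes at infinity, $N(-\infty)>0$, and iii) gives $N\ge0$ to the left of $x_0$. So $K$ is of kind iii) in Theorem \ref{main}, with $d\omega=N\,ds$ on $(-\infty,b)$.
\end{proof}

For the symmetric Pascal matrix, $\Phi(x)=1/(x(1-x))$ and $\omega$ is the Lebesgue measure of $\R\setminus(0,1)$. Let us keep $k_{0j}=1$ and take $k_{i0}=a\,2^i$ with $a>0$. Then
\[
\Phi(x)=\frac{1+(2a-2)x}{x(1-2x)},
\]
and by Corollary \ref{rational} the array is TP exactly when $a\ge1/2$.

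The measure $d\nu=e^{-s^2-s/2}\,ds$ corresponds to \eqref{fam2} with $\omega=0$ and $a_2=1/4$. It gives the symmetric TP array with borders
\[
k_{i0}=k_{0i}=\frac1{(i-1)!}\int_0^\infty s^{i-1}e^{-s^2-s/2}\,ds.
\]
The symbol $\exp(-\sqrt{x(1-x)})$ has the form \eqref{fam2}, with $d\omega=\pi^{-1}\sqrt{s(s-1)}\,ds$ outside $(0,1)$. So its moment array is TP, although the symbol has branch points and is not a product of either classical kind.

Finally, consider $\Phi(x)=x^{-1}(z-x)^2e^{1/(s-x)}$, with $s,z\ge1$. By Theorem \ref{main} and Stieltjes inversion, it is the symbol of a TP Pascal array if and only if $s\le z$. Thus the condition on the position of the zeros in \eqref{fam3} is needed even when they are double and cause no change of sign.

\section{Conclusions}

We have described all infinite TP arrays generated by Pascal's rule from two arbitrary borders, with the corner entry omitted. The description involves a positive measure in addition to the parameters of the Edrei--Thoma and Schoenberg theorems, and for rational borders it becomes a finite test. The main tool has been Theorem \ref{small}, which shows that Neville elimination, with suitably chosen distant pivot rows, produces factors that respect Pascal's rule. The value of the threshold in Remark \ref{corner} and a complete classification for the weighted rule of Remark \ref{weights} with $\gamma\ne0$ are not obtained here.

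\end{document}
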